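# Three Operator Splitting Follows the Gradient Flow with Order 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three Operator Splitting (TOS) replaces the prox-operator of a sum by the prox-operators of its terms. This leaves the solutions unchanged, and we ask how far it moves the iterates. With one smooth term and two nonsmooth terms, we show under standard assumptions that TOS with step-size $\gamma$ stays within $\mathcal O(\gamma T^{1/3})$ of the unsplit method for $T$ iterations. Consequently, it approximates the gradient flow with order $2/3$. An example in $\mathbb R^3$ shows that this exponent is exact. By comparison, the unsplit method has order $1$, and applying the prox-operators one after the other gives order at most $1/2$. We also prove that TOS converges to the gradient flow with *no* constraint qualification, even with subgradients, stochastic gradients and adaptive step-sizes. All results include Douglas–Rachford splitting as a special case.

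## 1 Introduction

Consider the composite problem
$$\min_{x\in\mathcal X}\quad \phi(x):=f(x)+g(x)+h(x), \tag{1}$$
where $\mathcal X$ is $\mathbb R^n$ or a separable real Hilbert space. The function $f$ is finite, continuous and convex. The functions $g,h$ are proper, lower semicontinuous and convex, and their domains intersect.

For smooth $f$, the natural method is the proximal gradient iteration
$$c_{t+1}=\mathrm{prox}_{\gamma(g+h)}\big(c_t-\gamma\nabla f(c_t)\big),\qquad c_0=y_0, \tag{2}$$
which we call the *unsplit method*. It discretizes the gradient flow
$$X'(\tau)\in-\partial\phi(X(\tau)),\qquad X(0)=y_0. \tag{3}$$
TOS (Davis & Yin, 2017) takes its place when the prox-operator of $g+h$ is too costly.

> **Algorithm 1 (TOS).** Given $y_0$ and step-sizes $\gamma_t>0$, for $t=0,1,\ldots$
>
> 1. $z_t=\mathrm{prox}_{\gamma_tg}(y_t)$
> 2. Choose a direction $u_t$
> 3. $x_t=\mathrm{prox}_{\gamma_th}(2z_t-y_t-\gamma_tu_t)$
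> 4. $y_{t+1}=y_t-z_t+x_t$

Yurtsever, Gu & Sra (2021) let $u_t$ be a subgradient or a stochastic gradient. This forces them to run TOS with small step-sizes, such as $\gamma_0/\sqrt{T+1}$. They bound the objective value and infeasibility of averaged iterates, but small step-sizes also raise a question about the path:

*How far do the iterates of TOS stray from those of the method it replaces?*

The answer matters whenever the path determines the output, as it does under early stopping or when there are many solutions.

**Contributions.** Section 3 proves that the distance after $T$ iterations is $\mathcal O(\gamma T^{1/3})$, without any smoothness of $g$, $h$ or the flow. With the step-size $\gamma_0/\sqrt{T+1}$ and one Lipschitz proximal term, the entire run stays within $\tilde{\mathcal O}(T^{-1/3})$ of the flow. Section 4 shows that both exponents are sharp. Section 5 proves convergence to the flow, without a rate, for arbitrary $g$ and $h$ and for stochastic subgradients with adaptive step-sizes.

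**Notation.** We write $p\in\partial_\delta g(a)$ if $g(x)\ge g(a)+\langle p,x-a\rangle-\delta$ for all $x$. In that case $\langle v-p,z-a\rangle\ge-\delta$ whenever $v\in\partial g(z)$. The two proximal steps of TOS define $v_t\in\partial g(z_t)$ and $w_t\in\partial h(x_t)$ with
$$y_t=z_t+\gamma_tv_t,\qquad y_{t+1}=x_t+\gamma_tv_t,\qquad z_t-x_t=\gamma_t(u_t+v_t+w_t). \tag{4}$$
We put $r_t=\|y_{t+1}-y_t\|=\|x_t-z_t\|$.

## 2 Background and related work

The flow (3) has a unique solution for every $y_0\in\overline{\mathrm{dom}\,\phi}=\overline{\mathrm{dom}\,\partial\phi}$, and it is nonexpansive in $y_0$ (Brezis, 1973). For $f=0$, TOS is Douglas–Rachford splitting (DRS).

*Unsplit methods.* The implicit Euler method has order $1/2$ for general monotone operators (Crandall & Liggett, 1971). For subdifferentials and initial points in $\mathrm{dom}\,\partial\phi$, its order is $1$ (Rulla, 1996; Nochetto, Savaré & Verdi, 2000).

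*Product formulas.* The closest earlier result is due to Lions & Mercier (1979). They prove that DRS converges to the evolution generated by a sum of two operators when this sum is maximal monotone. For subdifferentials, their hypothesis is the sum rule $\partial(g+h)=\partial g+\partial h$, and they give no rate. Kato & Masuda (1978) need no such hypothesis for the *sequential scheme*, which iterates $\mathrm{prox}_{\gamma h}\circ\mathrm{prox}_{\gamma g}$. Theorem 4 is the counterpart of their theorem for DRS and TOS. Salim, Bianchi & Hachem (2018) study the small step-size limit of a stochastic DRS under further regularity assumptions.

*Orders of accuracy.* França, Robinson & Vidal (2021) show that TOS is a first-order integrator when the functions are smooth. Hansen & Henningsson (2013) and Hansen, Ostermann & Schratz (2016) obtain classical orders for Peaceman–Rachford splitting and DRS on semilinear or linear equations with regular solutions. We know of no earlier sharp order for DRS or TOS with two general nonsmooth convex terms.

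*Optimization guarantees.* Rates for TOS and DRS usually concern objective values or residuals. Recent examples are Liu & Hu (2026) and Cortild, Cartis & Peypouquet (2026). Such bounds do not locate the iterates relative to (2) or (3).

## 3 TOS for Smooth Setting

**Assumption 1.** The function $f$ is $L_f$-smooth, $u_t=\nabla f(z_t)$, and $\gamma_t=\gamma\le1/L_f$. The sum rule holds for $g$ and $h$, and there exist $p_0\in\partial g(y_0)$ and $q_0\in\partial h(y_0)$.

Set $S=\|\nabla f(y_0)\|+3\|p_0\|+\|q_0\|$. By the sum rule, we can write (2) as
$$c_{t+1}=c_t-\gamma\big(\nabla f(c_t)+p_{t+1}+q_{t+1}\big),\qquad p_{t+1}\in\partial g(c_{t+1}),\quad q_{t+1}\in\partial h(c_{t+1}). \tag{5}$$

**Theorem 1.** *Let Assumption 1 hold and $T\ge1$. Suppose $M\ge S$ bounds $\|v_t\|$, $\|w_t\|$ and $\|q_t\|$ for $t\le2T$. Then*
$$\max_{t\le T}\|z_t-c_t\|\le5\gamma MT^{1/3}\qquad\text{and}\qquad\max_{t\le T}\|z_t-X(\gamma t)\|\le6\gamma MT^{1/3}.$$

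*Proof sketch.* By (4),
$$z_{t+1}=z_t-\gamma(u_t+v_{t+1}+w_t),\qquad x_t-z_{t+1}=\gamma(v_{t+1}-v_t). \tag{6}$$
This is (5), except that the subgradient of $h$ is taken at $x_t$ instead of $z_{t+1}$. Paying for this mismatch at every step gives the bound $\gamma M\sqrt T$.

The mismatch telescopes, so a moving average over $B$ iterations reduces it by a factor $B$. Averaging makes the subgradients inexact. However, the total inexactness is controlled by the contraction between the orbit and its own time shifts, and so it does not grow with $T$. The resulting bound has order $\gamma SB+\gamma M\sqrt{T/B}$, and we take $B\approx T^{1/3}$. Appendix B gives the full proof. ∎

The boundedness hypothesis holds in the usual settings.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) Suppose $\|\nabla f\|\le G_f$ on $\mathrm{dom}\,g$, and one of $g,h$ is $G$-Lipschitz on $\mathcal X$. Then Theorem 1 applies for every $T$, with $M=S+G_f+G$.*

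*(ii) Suppose $\mathcal X=\mathbb R^n$ and the relative interiors of $\mathrm{dom}\,g$ and $\mathrm{dom}\,h$ intersect. For each $\Theta>0$, a single $M$ works for all sufficiently small $\gamma$ and all $T\le\Theta/\gamma$.*

*In both cases, $\max_{\gamma t\le\Theta}\|z_t-X(\gamma t)\|\le6M\Theta^{1/3}\gamma^{2/3}$.*

Case (ii) is the standing qualification of Yurtsever, Gu & Sra (2021), and it allows $g$ and $h$ to be indicator functions. The sum rule is automatic in both cases.

When (1) has a solution, the iterates slow down and we can average over longer windows.

**Theorem 2.** *In the setting of Corollary 1(i), let $x_\star$ solve (1) and put $R=\|y_0-x_\star\|+\gamma M\sqrt T$. Then, for an absolute constant $C$,*
$$\max_{t\le T}\big(\|z_t-c_t\|+\|z_t-X(\gamma t)\|\big)\le C\,(\gamma^2M^2R)^{1/3}(1+\log T).$$

For $\gamma=\gamma_0/\sqrt{T+1}$, this bound is $\mathcal O(T^{-1/3}\log T)$. It holds over the whole run, although the time $\gamma T$ covered by the run tends to infinity.

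## 4 Lower Bounds

**Theorem 3.** *For every $T\ge1$ and $\gamma>0$, there are $2$-Lipschitz convex functions $g,h$ on $\mathbb R^3$ such that, with $f=0$ and $y_0=0$,*
$$\min\big\{\|z_T-c_T\|,\ \|z_T-X(\gamma T)\|\big\}\ge\gamma\Big(\tfrac14T^{1/3}-3\Big).$$
*Moreover, (1) has a solution of norm at most $3\gamma T$.*

*Proof sketch.* The function $h$ holds the flow on a line. The function $g$ is a maximum of affine pieces whose gradients lie on a helix. Along the line, successive pieces become flatter at rate $1/T$, and their transverse gradients turn by an angle $\omega$.

By (6), following this rotation puts $z_t$ at distance about $\gamma\omega$ from the line. There, the active piece is the one that was active on the line about $T\omega^2$ steps earlier. That piece is steeper, so TOS runs ahead of the flow. Convexity permits this as long as $\omega^3\lesssim1/T$, which gives a lead of order $\gamma T^{1/3}$. Appendix C computes the orbits exactly. ∎

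Taking $\gamma=1/T$ shows that the order $2/3$ is sharp. Taking $\gamma=\gamma_0/\sqrt{T+1}$ and applying the theorem with horizon $\lfloor\sqrt T\rfloor$ shows that Theorem 2 is sharp up to its logarithm.

**Remark 1.** In Hilbert space, one fixed problem excludes every order above $2/3$. Let $g_m,h_m$ come from Theorem 3 with $T=1/\gamma=2^{m^2}$, normalized to vanish at $0$. On $\ell^2(\mathbb R^3)$, set $g(x)=\sum_{m\ge1}4^{-m}g_m(2^mx_m)$, and define $h$ likewise. Both functions are Lipschitz. The dynamics decouple, and block $m$ reproduces the $m$th example scaled by $2^{-m}$.

Two other ways to avoid $\mathrm{prox}_{\gamma(g+h)}$ are less accurate in the worst case.

**Proposition 1.** *For every $T\ge1$ and $\gamma>0$, there are problems with $2$-Lipschitz terms on which:*

*(i) the $T$th iterate of the sequential scheme is at distance at least $\gamma\sqrt T/e$ from $c_T$;*

*(ii) TOS with subgradients $u_t\in\partial f(z_t)$ has $\|z_T-X(\gamma T)\|=\gamma\sqrt T$.*

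With $\gamma=\gamma_0/\sqrt{T+1}$, neither distance tends to zero.

## 5 TOS without Constraint Qualification

We now drop Assumption 1. In particular, $\partial g+\partial h$ may be empty everywhere.

Let $(\mathcal F_t)$ be a filtration such that $\gamma_0,\ldots,\gamma_t$ and $u_0,\ldots,u_{t-1}$ are $\mathcal F_t$-measurable. Assume that
$$\hat u_t:=\mathbb E[u_t\mid\mathcal F_t]\in\partial f(z_t),\qquad\mathbb E\big[\|u_t\|^2\mid\mathcal F_t\big]\le G_f^2,\qquad0<\gamma_t\le\bar\gamma. \tag{7}$$
Write $\tau_t=\sum_{j<t}\gamma_j$.

**Theorem 4.** *Consider (1) with any $y_0\in\overline{\mathrm{dom}\,\phi}$ and $\Theta>0$. Uniformly over $T$ and over all runs satisfying (7),*
$$\mathbb E\Big[\max_{t\le T,\ \tau_t\le\Theta}\big(\|y_t-X(\tau_t)\|^2+\|z_t-X(\tau_t)\|^2\big)\Big]\longrightarrow0\qquad\text{as }\bar\gamma\to0.$$

*Proof sketch.* The subgradients $v_t$ may now blow up as $\bar\gamma\to0$. We compare $g$ with a reference curve at time $\tau_t$, and $h$ with the same curve at time $\tau_{t+1}$. With this shift, the estimate needs no bound on $v_t$. An approximate sum rule, valid for all closed convex functions, then replaces the exact one. Appendix D gives the full proof. ∎

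The theorem covers the AdapTos rule $\gamma_t=\alpha(\beta+\sum_{j<t}\|u_j\|^2)^{-1/2}$ of Yurtsever, Gu & Sra (2021) as $\alpha/\sqrt\beta\to0$. For $f=0$, it removes the maximality hypothesis of Lions & Mercier (1979) for DRS applied to subdifferentials.

## 6 Conclusions

Splitting two nonsmooth terms by TOS moves the iterates by $\Theta(\gamma T^{1/3})$ in the worst case. Its order as an integrator is therefore $2/3$, strictly between those of the sequential scheme and the unsplit method. Convergence to the flow itself requires no constraint qualification.

Three questions remain. (i) Theorem 3 concerns TOS only. Can another method approximate $X(1)$ with dimension-free error $o(T^{-2/3})$ using $T$ calls to each prox-operator? (ii) What is the correct power of the logarithm in Theorem 2? (iii) Which rates hold in Theorem 4 under a Hölder error bound?

## Appendix A. Preliminaries

The first lemma is a form of the calculation behind the averagedness of TOS (Davis & Yin, 2017).

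**Lemma 1.** *If $z-x=\gamma(u+v+w)$, then*
$$\|z+\gamma v\|^2-\|x+\gamma v\|^2=2\gamma\big(\langle u+v,z\rangle+\langle w,x\rangle\big)-\gamma^2\|u\|^2+\gamma^2\|v+w\|^2.$$

*Proof.* Put $d=u+v+w$ and substitute $x=z-\gamma d$. The left side minus the right side equals $\gamma^2(\|u\|^2-\|d-v-w\|^2)=0$. ∎

Under Assumption 1, the gradient is cocoercive:
$$\langle\nabla f(a)-\nabla f(b),a-b\rangle\ge\gamma\|\nabla f(a)-\nabla f(b)\|^2.$$
Applying Lemma 1 to the difference of two TOS steps shows that $y_t\mapsto y_{t+1}$ is nonexpansive. In particular, $r_t$ is nonincreasing.

We have $y_0=\mathrm{prox}_{\gamma g}(y_0+\gamma p_0)=\mathrm{prox}_{\gamma h}(y_0+\gamma q_0)$, and $I-\gamma\nabla f$ is nonexpansive. Hence $\|z_0-y_0\|\le\gamma\|p_0\|$ and $\|x_0-y_0\|\le2\|z_0-y_0\|+\gamma\|\nabla f(y_0)+q_0\|$. It follows that
$$\|z_0-y_0\|\le\gamma S/3,\qquad r_t\le\gamma S. \tag{8}$$

The next lemma adapts the argument of Nochetto, Savaré & Verdi (2000).

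**Lemma 2.** *Let $\phi=f+\psi$, where $f$ is convex and $L_f$-smooth and $\psi$ is proper, closed and convex. Let $\gamma\le1/L_f$, $\eta_0\in\partial\phi(c_0)$ and $c_{t+1}=\mathrm{prox}_{\gamma\psi}(c_t-\gamma\nabla f(c_t))$. Let $Y$ be the piecewise linear curve with $Y(\gamma t)=c_t$, and let $X$ be the flow from $c_0$. Then*
$$\|c_{t+1}-c_t\|\le\gamma\|\eta_0\|,\qquad\sup_{\tau\ge0}\|Y(\tau)-X(\tau)\|\le\gamma\|\eta_0\|.$$

*Proof.* Write $\xi_t=(c_t-c_{t+1})/\gamma=\nabla f(c_t)+\pi_{t+1}$ with $\pi_{t+1}\in\partial\psi(c_{t+1})$. Put $\pi_0=\eta_0-\nabla f(c_0)$ and $\eta_t=\nabla f(c_t)+\pi_t$. Define the nonnegative numbers
$$a_t=\langle\pi_{t+1}-\pi_t,c_{t+1}-c_t\rangle,\qquad b_t=\langle\nabla f(c_{t+1})-\nabla f(c_t),c_{t+1}-c_t\rangle.$$
Expanding squares and using cocoercivity gives
$$\|\eta_t\|^2\ge\|\xi_t\|^2+2a_t/\gamma,\qquad\|\eta_{t+1}\|^2\le\|\xi_t\|^2-b_t/\gamma.$$
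Thus $\|\xi_t\|\le\|\eta_0\|$ and
$$\sum_t(a_t+b_t)\le\gamma\|\eta_0\|^2. \tag{9}$$

Linearize $f$ at $c_t$ and $\psi$ at $c_{t+1}$. The sum is an affine minorant of $\phi$ with slope $\xi_t$. Its gap is at most $a_t$ at $c_t$ and at most $b_t$ at $c_{t+1}$. By convexity, for $\theta\in[0,1]$ we have $\xi_t\in\partial_\delta\phi(Y(\gamma(t+\theta)))$ with $\delta=(1-\theta)a_t+\theta b_t$. Therefore $\frac{d}{d\tau}\|Y-X\|^2\le2\delta$ almost everywhere. Integrate and use (9). ∎

Under Assumption 1, we take $\eta_0=\nabla f(y_0)+p_0+q_0$ and obtain
$$\|c_{t+1}-c_t\|\le\gamma S,\qquad\|c_t-X(\gamma t)\|\le\gamma S. \tag{10}$$

## Appendix B. Tracking Guarantees

**Lemma 3.** *Let Assumption 1 hold, and let $m,n\ge0$ and $B\ge1$ be integers. If $M$ bounds $\|v_t\|,\|w_t\|,\|q_t\|$ for $t<m+n+B$, then*
$$\|z_{m+n}-c_{m+n}\|\le\|z_m-c_m\|+\tfrac32(B-1)r_m+\gamma M\sqrt{8n/B}.$$

*Proof.* The argument does not use $c_0=y_0$, so we may shift indices and take $m=0$.

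**Part 1: time shifts.** For $i<j$, define the nonnegative numbers
$$U_{ij}=\langle u_j-u_i,z_j-z_i\rangle-\tfrac\gamma2\|u_j-u_i\|^2,$$
$$V_{ij}=\langle v_j-v_i,z_j-z_i\rangle,\qquad W_{ij}=\langle w_j-w_i,x_j-x_i\rangle.$$
Lemma 1, applied to the difference of steps $j$ and $i$, gives
$$2\gamma(U_{ij}+V_{ij}+W_{ij})\le\|y_j-y_i\|^2-\|y_{j+1}-y_{i+1}\|^2.$$
For a fixed lag $k$, this telescopes:
$$2\gamma\sum_{i\ge0}(U_{i,i+k}+V_{i,i+k}+W_{i,i+k})\le\|y_k-y_0\|^2\le k^2r_0^2.$$
Put $\bar U_t=B^{-2}\sum_{t\le i<j<t+B}U_{ij}$, and define $\bar V_t,\bar W_t$ likewise. A pair with lag $k$ belongs to at most $B-k$ windows, so
$$2\gamma\sum_{t\ge0}(\bar U_t+\bar V_t+\bar W_t)\le\frac{r_0^2}{B^2}\sum_{k=1}^{B-1}(B-k)k^2=\frac{B^2-1}{12}r_0^2\le\frac{(B-1)^2}{4}r_0^2. \tag{11}$$

**Part 2: moving averages.** For a vector sequence, write $\bar a_t=B^{-1}\sum_{j=t}^{t+B-1}a_j$. We use the identity
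$$\frac1B\sum_{j=t}^{t+B-1}\langle a_j,b_j\rangle=\langle\bar a_t,\bar b_t\rangle+\frac1{B^2}\sum_{t\le i<j<t+B}\langle a_j-a_i,b_j-b_i\rangle. \tag{12}$$
Averaging monotonicity inequalities in this way is the transportation formula of Burachik, Sagastizábal & Svaiter (1999).

Set $e_t=\bar z_t-c_t$ and
$$a=\bar u_t-\nabla f(c_t),\qquad b=\bar v_{t+1}-p_{t+1},\qquad b'=\bar w_t-q_{t+1}.$$
By (5) and (6), $e_{t+1}=e_t-\gamma(a+b+b')$. Average the cocoercivity inequalities against $c_t$, and the monotonicity inequalities against $c_{t+1}$. By (12),
$$\langle a,e_t\rangle-\tfrac\gamma2\|a\|^2\ge-\bar U_t,\qquad\langle b,e_{t+1}\rangle\ge-\bar V_{t+1},\qquad\langle b',\bar x_t-c_{t+1}\rangle\ge-\bar W_t.$$
Also by (6), $\bar x_t-\bar z_{t+1}=\gamma(v_{t+B}-v_t)/B$. Since $\|b'\|\le2M$, we get $\langle b',e_{t+1}\rangle\ge-\bar W_t-4\gamma M^2/B$. Hence, for $t<n$,
$$\begin{aligned}\|e_{t+1}\|^2&\le\|e_t-\gamma a\|^2-2\gamma\langle b+b',e_{t+1}\rangle\\&\le\|e_t\|^2+2\gamma(\bar U_t+\bar V_{t+1}+\bar W_t)+8\gamma^2M^2/B.\end{aligned}$$
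Summing and using (11) gives
$$\|e_n\|\le\|e_0\|+\tfrac12(B-1)r_0+\gamma M\sqrt{8n/B}.$$
Finally, $\|z_{j+1}-z_j\|\le r_0$ implies $\|\bar z_t-z_t\|\le\frac12(B-1)r_0$. Apply this at $t=0$ and $t=n$. ∎

### B.1 Proof of Theorem 1

Use Lemma 3 with $m=0$, $n=t\le T$ and $B=\lceil T^{1/3}\rceil\le T$. By (8),
$$\|z_t-c_t\|\le\gamma M\big(\tfrac13+\tfrac32T^{1/3}+\sqrt8\,T^{1/3}\big)\le5\gamma MT^{1/3}.$$
The bound for the flow follows from (10). ∎

### B.2 Proof of Corollary 1

By (8) and (10),
$$\|v_t+w_t\|\le S+\|\nabla f(z_t)\|,\qquad\|p_{t+1}+q_{t+1}\|\le S+\|\nabla f(c_t)\|. \tag{13}$$
In case (i), one summand on each left side has norm at most $G$, which proves the claim.

In case (ii), the points $z_t,x_t,c_t$ with $t\le2T$ lie within $4\Theta S$ of $y_0$. On this ball, $\nabla f$ is bounded and $g,h$ are bounded below.

Let $\mathcal L=\mathrm{span}(\mathrm{dom}\,g-\mathrm{dom}\,h)$. Both domains and all $y_t$ lie in $y_0+\mathcal L$, so $v_t\in\mathcal L$. Since $0\in\mathrm{ri}(\mathrm{dom}\,g-\mathrm{dom}\,h)$, there are $\rho>0$ and finitely many pairs $(a_i,b_i)\in\mathrm{dom}\,g\times\mathrm{dom}\,h$ such that $\max_i\langle v,a_i-b_i\rangle\ge\rho\|v\|$ for all $v\in\mathcal L$. Adding the two subgradient inequalities gives
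$$\langle v_t,a_i-b_i\rangle+\langle v_t,x_t-z_t\rangle+\langle v_t+w_t,b_i-x_t\rangle\le g(a_i)+h(b_i)-g(z_t)-h(x_t).$$
Together with (13), this bounds $(\rho-\gamma S)\|v_t\|$ independently of $\gamma$. For $\gamma S\le\rho/2$, we obtain uniform bounds on $v_t$ and $w_t$.

For $t\ge1$, move the $\mathcal L^\perp$ component of $p_t$ to $q_t$. This preserves (5). The same argument, with $c_t$ in place of both $z_t$ and $x_t$, then bounds $p_t$ and $q_t$. ∎

### B.3 Proof of Theorem 2

Here $M$ bounds $u_t,v_t,w_t,q_t$ for all $t$. Put $d_t=u_t+v_t+w_t$, so that $r_t=\gamma\|d_t\|$, and
$$E_t=f(z_t)+g(z_t)+h(x_t)-\phi(x_\star).$$
Either $h$ or $f+g$ is $M$-Lipschitz, so $E_t\ge-Mr_t$.

**Part 1: decay of $r_t$.** By the sum rule, TOS has a fixed point $x_\star+\gamma v_\star$ with $\|v_\star\|\le M$. Nonexpansiveness gives $\|y_i-x_\star\|\le2R$ for all $i$. Lemma 1, applied to $z_i-x_\star$ and $x_i-x_\star$, gives
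$$\|y_i-x_\star\|^2-\|y_{i+1}-x_\star\|^2\ge2\gamma(E_i-Mr_i).$$
Fix $1\le t\le T$. Summing over $t\le i<2t$, we find $j\in[t,2t)$ with $E_j\le2R^2/(\gamma t)+Mr_t$.

By (4), $z_i-z_{i+1}=\gamma(d_i+v_{i+1}-v_i)$ and $x_i-x_{i+1}=\gamma(d_{i+1}+v_{i+1}-v_i)$. The subgradient inequalities at step $i+1$ therefore yield
$$\frac{E_i-E_{i+1}}\gamma\ge\|d_{i+1}\|^2+\langle d_{i+1},v_{i+1}\rangle-\langle d_i,v_i\rangle-\langle u_{i+1}+v_{i+1}+v_i,\ d_{i+1}-d_i\rangle. \tag{14}$$
Lemma 1 for the difference of consecutive steps, together with cocoercivity, gives $r_i^2-r_{i+1}^2\ge\frac12\gamma^2\|d_{i+1}-d_i\|^2$. By Cauchy–Schwarz, $\sum_{i=j}^{3t-1}\gamma\|d_{i+1}-d_i\|\le2\sqrt t\,r_t$. Summing (14) over $j\le i<3t$, we obtain
$$t\,r_{3t}^2\le\frac{2R^2}t+\gamma M(4+6\sqrt t)\,r_t\le\frac{2R^2}t+10Rr_t.$$
Thus $A_t=tr_t/R$ satisfies $A_{3t}^2\le18+90A_t$ and $A_1\le1$. By induction, $r_m\le91R/m$ whenever $m\le T$ is a power of $3$.

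**Part 2: growing windows.** Put $\Delta=(\gamma^2M^2R)^{1/3}\ge\gamma M$. For each such $m$, apply Lemma 3 with $n\le2m$ and $B=\lceil m(\gamma M/R)^{2/3}\rceil$. It gives
$$\|z_{m+n}-c_{m+n}\|\le\|z_m-c_m\|+141\Delta.$$
The errors at $t=0,1$ are at most $5\Delta$ by Theorem 1, and at most $1+\log_3T$ blocks cover $[1,T]$. Adding these bounds and using (10) completes the proof. ∎

## Appendix C. Lower Bounds

Replacing each function $\psi$ by $\gamma\psi(\cdot/\gamma)$ preserves Lipschitz constants. It turns an orbit with step-size $1$ into an orbit with step-size $\gamma$, scaled by $\gamma$. We may therefore take $\gamma=1$.

### C.1 Proof of Theorem 3

**The instance.** Identify $\mathbb R^3$ with pairs $(s,\zeta)\in\mathbb R\times\mathbb C$. Put $N=4T$ and $k=\lfloor T^{1/3}\rfloor$. For $0\le j\le2T$, define
$$\alpha_j=1-j/N\in[\tfrac12,1],\qquad s_j=\sum_{l=1}^j\alpha_l,\qquad m_j=s_j-s_k.$$
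Let $\mu=s_k/N\le k/N$. Then $\mu\le1/4$ and $\mu^{3/2}\le1/(2N)$. Choose $\omega$ with $|e^{\mathrm i\omega}-1|^2=\mu$, and put $\beta_j=e^{\mathrm i\omega j}$ for $j\ge-1$.

Define affine functions $\ell_0,\ldots,\ell_{2T}$ with gradients $(-\alpha_j,\beta_j)$ by $\ell_0(0)=0$ and
$$(\ell_j-\ell_{j-1})(s,\zeta)=\frac{s-m_j}N+\langle\beta_j-\beta_{j-1},\zeta\rangle. \tag{15}$$
Let $g_0=\max_j\ell_j$, and set
$$g=\max\{g_0,\ g_0(3T,0)\},\qquad h(s,\zeta)=2|\zeta|.$$
Both functions are $2$-Lipschitz, and $(3T,0)$ minimizes $g+h$. Every $\ell_j$ has slope at most $-1/2$ in $s$ and is $1$-Lipschitz in $\zeta$. Hence $g=g_0$ wherever $s\le T$ and $|\zeta|\le1$. This includes every point at which we take a subgradient of $g$ below.

**The unsplit orbit.** By (15), $\ell_j$ is active at $(m_j,0)$. Since $(0,-\beta_j)\in\partial h(m_j,0)$, we have $(-\alpha_j,0)\in\partial\phi(m_j,0)$. Moreover, $m_j-m_{j-1}=\alpha_j$ and $m_k=0$. Therefore
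$$c_t=(m_{k+t},0),\qquad0\le t\le T.$$
Lemma 2 with $\eta_0=(-\alpha_k,0)$ gives $\|c_T-X(T)\|\le1$.

**An orbit of TOS.** For $0\le t\le T$, put
$$z_t^\circ=(s_t,\ \beta_{t-1}-\beta_t),\qquad v_t^\circ=(-\alpha_t,\beta_t),\qquad y_t^\circ=z_t^\circ+v_t^\circ.$$
By (15) and $s_k=N\mu$,
$$(\ell_j-\ell_{j-1})(z_t^\circ)=\frac{s_t-s_j}N+\mu\big(1-\cos\omega(j-t)\big).$$
For $j\le t$, this is nonnegative. For $j>t$, we have $s_j-s_t\ge(j-t)/2$ and
$$1-\cos\omega(j-t)\le|\beta_j-\beta_t|\le(j-t)\sqrt\mu,$$
so it is at most $(j-t)(\mu^{3/2}-1/(2N))\le0$. Thus $\ell_t$ is active at $z_t^\circ$, and $z_t^\circ=\mathrm{prox}_g(y_t^\circ)$.

Next, $2z_t^\circ-y_t^\circ=(s_t+\alpha_t,\ \beta_{t-1}-2\beta_t)$. Its second component has modulus at most $1+\sqrt\mu\le2$, so its image under $\mathrm{prox}_h$ is $x_t^\circ=(s_t+\alpha_t,0)$. For $t<T$, it follows that $x_t^\circ+v_t^\circ=(s_t,\beta_t)=y_{t+1}^\circ$. Hence $(y_t^\circ)$ is an orbit of TOS.

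**Comparison.** Since $\|y_0^\circ\|=\sqrt2$, nonexpansiveness shows that the orbit from $y_0=0$ satisfies $\|z_T-z_T^\circ\|\le\sqrt2$. The first coordinates of $z_T^\circ$ and $c_T$ differ by
$$s_T-m_{k+T}=\sum_{l=1}^T(\alpha_l-\alpha_{k+l})=\frac k4.$$
Both distances in the theorem are therefore at least $k/4-\sqrt2-1\ge T^{1/3}/4-3$. ∎

### C.2 Proof of Proposition 1

(i) On $\mathbb R^2$, take $\epsilon=T^{-1/2}$, $f=0$, $g(s,\zeta)=\max\{0,\zeta-\epsilon s\}$ and $h(s,\zeta)=|\zeta|$. Start at $(-1/\epsilon,0)$. The unsplit method moves by $(\epsilon,0)$ at each step, so $c_T=0$. For $-1/\epsilon\le s\le0$, the sequential scheme maps $(s,0)$ to $(s/(1+\epsilon^2),0)$. Its $T$th iterate has norm $\sqrt T(1+1/T)^{-T}\ge\sqrt T/e$.

(ii) We use a standard example, of the kind in Bassily et al. (2020). On $\mathbb R^T$, let $f$ be the maximum of $0$ and all coordinates, with $g=h=0$ and $y_0=0$. The flow stays at $0$. The $(t+1)$st basis vector is a valid subgradient $u_t$ for each $t<T$, and this choice gives $\|z_T\|=\sqrt T$. ∎

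## Appendix D. Proof of Theorem 4

Put $F=f+g$. We use the following theorem of Hiriart-Urruty & Phelps (1993). For proper closed convex functions $F,h$ on a Hilbert space and $c\in\mathrm{dom}\,F\cap\mathrm{dom}\,h$,
$$\partial(F+h)(c)=\bigcap_{\epsilon>0}\overline{\partial_\epsilon F(c)+\partial_\epsilon h(c)}. \tag{16}$$
The sets under the closure are convex, so their weak and norm closures agree.

**Part 1: a reference curve.** Fix $c_0\in\mathrm{dom}\,\partial\phi$, $\eta_0\in\partial\phi(c_0)$, an integer $K\ge1$ and $\lambda=\Theta/K$. In this proof, let $c_k=\mathrm{prox}_{\lambda\phi}(c_{k-1})$ and $\xi_k=(c_{k-1}-c_k)/\lambda\in\partial\phi(c_k)$. Let $Y$ be the piecewise linear curve with $Y(k\lambda)=c_k$.

Apply Lemma 2 with zero smooth part, and use nonexpansiveness of the flow. We get $\|\xi_k\|\le\|\eta_0\|$ and
$$\|Y(\tau)-X(\tau)\|\le\lambda\|\eta_0\|+\|y_0-c_0\|. \tag{17}$$
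By (9), the nonnegative gaps $E_k=\phi(c_{k-1})-\phi(c_k)-\lambda\|\xi_k\|^2$ satisfy $\sum_kE_k\le\lambda\|\eta_0\|^2$.

Fix $\epsilon>0$. By (16), choose $P_k\in\partial_\epsilon F(c_k)$ and $Q_k\in\partial_\epsilon h(c_k)$ with $\|P_k+Q_k-\xi_k\|\le\epsilon$, for $1\le k\le K$. Consider the Fenchel–Young gaps
$$F(x)+F^*(P_k)-\langle P_k,x\rangle\qquad\text{and}\qquad h(x)+h^*(Q_k)-\langle Q_k,x\rangle.$$
Both are nonnegative and convex in $x$. At $c_k$ and at $c_{k-1}$, their sum is at most
$$\delta_k:=E_k+\epsilon(2+\lambda\|\eta_0\|).$$
Thus $P_k\in\partial_{\delta_k}F(x)$ and $Q_k\in\partial_{\delta_k}h(x)$ for every $x\in[c_{k-1},c_k]$.

**Part 2: one step.** Suppose $\tau_{t+1}\le\Theta$. Put $a=Y(\tau_t)$, $b=Y(\tau_{t+1})$ and $\xi=(a-b)/\gamma_t$, so that $\|\xi\|\le\|\eta_0\|$. Let $k,k'$ index grid intervals containing $\tau_t,\tau_{t+1}$, with $k=k'$ whenever possible. All but at most $K$ steps have $k=k'$, and then $\xi=\xi_k$.

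Write $e_t=y_t-Y(\tau_t)$. Apply Lemma 1 with $(z,x,u,v,w)$ replaced by
$$(z_t-a,\quad x_t-b,\quad u_t+Q_{k'}-\xi,\quad v_t,\quad w_t-Q_{k'}).$$
Its hypothesis holds by (4), and its left side is $\|e_t\|^2-\|e_{t+1}\|^2$. Since $\hat u_t+v_t\in\partial F(z_t)$, we have
$$\langle\hat u_t+v_t-P_k,z_t-a\rangle\ge-\delta_k,\qquad\langle w_t-Q_{k'},x_t-b\rangle\ge-\delta_{k'}. \tag{18}$$
It follows that
$$\begin{aligned}\|e_{t+1}\|^2\le{}&\|e_t\|^2+\gamma_t^2\|u_t+Q_{k'}-\xi\|^2+2\gamma_t(\delta_k+\delta_{k'})\\&+2\gamma_t\|P_k+Q_{k'}-\xi\|\,\|z_t-a\|-2\gamma_t\langle u_t-\hat u_t,z_t-a\rangle.\end{aligned} \tag{19}$$
The first inequality in (18) requires only $\tau_t\le\Theta$. Combining it with $e_t=z_t-a+\gamma_tv_t$ and solving a quadratic inequality gives
$$\|z_t-Y(\tau_t)\|\le\|e_t\|+\gamma_t(G_f+\|P_k\|)+\sqrt{\gamma_t\delta_k}. \tag{20}$$

**Part 3: summation.** Let $\bar\gamma\le1$. The constants in $\mathcal O(\cdot)$ below depend on $G_f$, $\Theta$ and the objects fixed in Part 1, but not on $T$ or the run. Set
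$$\Omega^2=\mathbb E\max\{\|e_t\|^2:\ t\le T,\ \tau_t\le\Theta\}.$$
This is finite, by induction from (19) and (20).

Sum (19) over the steps with $t<T$ and $\tau_{t+1}\le\Theta$. The latter event is $\mathcal F_t$-measurable, and these step-sizes add up to at most $\Theta$. The error terms satisfy:

- $\mathbb E\sum_t\gamma_t^2\|u_t+Q_{k'}-\xi\|^2=\mathcal O(\bar\gamma)$.
- $\sum_t2\gamma_t(\delta_k+\delta_{k'})\le4\lambda\sum_k\delta_k+\mathcal O(\bar\gamma)$.
- $\sum_t2\gamma_t\|P_k+Q_{k'}-\xi\|\le2\Theta\epsilon+\mathcal O(\bar\gamma)$.
- The last terms in (19) are martingale differences. By Doob's $L^2$ inequality and (20), the largest absolute partial sum has expectation $\mathcal O(\sqrt{\bar\gamma})(1+\Omega)$.

Using (20) once more, we obtain
$$\Omega^2\le\|y_0-c_0\|^2+4\lambda^2\|\eta_0\|^2+4\Theta\epsilon(2+\lambda\|\eta_0\|)+2\Theta\epsilon\,\Omega+\mathcal O(\sqrt{\bar\gamma})(1+\Omega).$$
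The quantity $\Omega$ does not depend on $\epsilon$. Letting $\bar\gamma\to0$ and then $\epsilon\to0$ gives
$$\limsup_{\bar\gamma\to0}\ \sup\Omega\le\|y_0-c_0\|+2\lambda\|\eta_0\|,$$
where the supremum is over $T$ and all admissible runs. Combine this with (17) and (20). Finally, let $K\to\infty$, and then let $c_0\to y_0$. ∎

## References

Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

Brezis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

Burachik, R. S., Sagastizábal, C. A., and Svaiter, B. F. ε-enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Kluwer, 1999.

Cortild, D., Cartis, C., and Peypouquet, J. Stochastic Krasnoselskii–Mann iterations: convergence without uniformly bounded variance. arXiv:2604.22581, 2026.

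Crandall, M. G. and Liggett, T. M. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.*, 93, 1971.

Davis, D. and Yin, W. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.*, 25, 2017.

França, G., Robinson, D. P., and Vidal, R. Gradient flows and proximal splitting methods: a unified view on accelerated and stochastic optimization. *Phys. Rev. E*, 103, 2021.

Hansen, E. and Henningsson, E. A convergence analysis of the Peaceman–Rachford scheme for semilinear evolution equations. *SIAM J. Numer. Anal.*, 51, 2013.

Hansen, E., Ostermann, A., and Schratz, K. The error structure of the Douglas–Rachford splitting method for stiff linear problems. *J. Comput. Appl. Math.*, 303, 2016.

Hiriart-Urruty, J.-B. and Phelps, R. R. Subdifferential calculus using ε-subdifferentials. *J. Funct. Anal.*, 118, 1993.

Kato, T. and Masuda, K. Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals. *J. Math. Soc. Japan*, 30, 1978.

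Lions, P.-L. and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16, 1979.

Liu, K. and Hu, J. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305, 2026.

Nochetto, R. H., Savaré, G., and Verdi, C. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 53, 2000.

Rulla, J. Error analysis for implicit approximations to solutions to Cauchy problems. *SIAM J. Numer. Anal.*, 33, 1996.

Salim, A., Bianchi, P., and Hachem, W. A constant step stochastic Douglas–Rachford algorithm with application to non separable regularizations. *ICASSP*, 2018.

Yurtsever, A., Gu, A., and Sra, S. Three operator splitting with subgradients, stochastic gradients, and adaptive learning rates. *NeurIPS*, 2021. arXiv:2110.03274.
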